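\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\FF{\mathbb F}
\def\N{\mathcal N}
\def\e{\varepsilon}
\def\lm{\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\one{\mathbf 1}

\title{The Auxiliary Precision of Penalized Sample Average Approximation for Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized Sample Average Approximation (SAA) estimates a population Wasserstein barycenter on $n$ points from $m$ sampled measures. It solves a penalized empirical problem to an auxiliary precision $\e'$. Dvinskikh showed that with $\e'$ of order $\e^3$, up to logarithms, every such solution has excess risk at most $\e$. We determine how far this precision can be relaxed by any convex penalty that is fixed independently of the sample and of the cost matrix. For symmetric costs with entries in $[0,1]$ and $m\gtrsim\e^{-2}\log n$, the answer is
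\[
\min\big\{\e,\ \e^3\max\{1,m/n\}^2\big\},
\]
up to a factor $n^{o(1)}$ and logarithms. Thus the cube is necessary until the number of measures approaches the support size. For $m\le n^{1-\eta}$ with fixed $\eta>0$, only logarithmic factors are lost. The cube is also necessary for metric costs, provided that $m$ is large and $m\le(n\e^2)^{1-\eta}$.

We first treat general Lipschitz convex problems on the Euclidean ball. There, for $m\gtrsim\e^{-2}$, the same formula holds up to a factor $\log^2m$, and up to a constant if also $m\le n$.
\end{abstract}

\section{Introduction}

In this paper, we study how accurately an empirical barycenter must be computed in order to approximate a population barycenter. Let $\Delta_n$ be the probability simplex and let $C\in\R_+^{n\times n}$ be a symmetric cost matrix. The optimal transport (OT) cost between $p,q\in\Delta_n$ is
\[
W(p,q)=\min\{\la C,\pi\ra:\ \pi\in\R_+^{n\times n},\ \pi\one=p,\ \pi^\top\one=q\}.
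\]
For a distribution $\PP$ on $\Delta_n$, the population Wasserstein barycenter (WB) problem is
\begin{equation}\label{eq:wb}
\min_{p\in\Delta_n}\E_{q\sim\PP}W(p,q).
\end{equation}
We normalize the entries of $C$ to lie in $[0,1]$.

Dvinskikh \cite{D} compared the Stochastic Approximation (SA) and the Sample Average Approximation (SAA) on \eqref{eq:wb}. Among the bounds of that paper, the best dependence on $n$ belongs to the SAA with a Bregman penalty \cite[Theorem 5.4]{D}. This method draws $m=\widetilde O(\e^{-2})$ measures and solves the penalized empirical problem to a precision $\e'$ of order $\e^3$, up to logarithms. The solver needs $\widetilde O(mn^{2.5}/\e')$ operations, so the total is $\widetilde O(n^{2.5}/\e^5)$. Three of the five powers of $1/\e$ come from the auxiliary precision.

\medskip
\textbf{Background on the Auxiliary Precision.}
Consider a stochastic convex problem and its penalized empirical counterpart,
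\begin{align}
&\min_{x\in X}\ F(x)\triangleq\E f(x,\xi),\label{eq:pop}\\
&\min_{x\in X}\ \hat F(x)+r(x),\qquad \hat F(x)\triangleq\frac1m\sum_{i=1}^mf(x,\xi_i).\label{eq:saa}
\end{align}
Suppose that $f$ is $M$-Lipschitz in $x$ and that $r=\lm d$, where $d$ is $1$-strongly convex with values in $[0,R^2]$. An $\e'$-solution of \eqref{eq:saa} lies within $\sqrt{2\e'/\lm}$ of the exact solution. Its expected excess risk is therefore at most of order \cite{SSSS}
\begin{equation}\label{eq:root}
\lm R^2+\frac{M^2}{\lm m}+M\sqrt{\e'/\lm}.
\end{equation}
The first term asks for $\lm\lesssim\e/R^2$, and the last one then asks for $\e'\lesssim\e^3/(MR)^2$.

One may hope to avoid the cube in two ways. First, a different penalty might localize approximate solutions better at the same bias. Second, OT losses might behave better than general convex losses. This happens for generalized linear losses, where the last term of \eqref{eq:root} can be replaced by $O(\e')$ \cite{SSS}. We show that neither hope is justified when the support is large.

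\subsection{Contribution and Related Work}

Throughout the paper, the penalty is convex and is fixed before the problem is given. As in \cite{D}, the guarantee must hold for every $\e'$-solution. Put
\[
\Psi\triangleq\min\big\{\e,\ \e^3\max\{1,m/n\}^2\big\}.
\]

\textbf{Penalization of the barycenter problem.}
For symmetric costs, the class used in \cite{D}, no penalty allows a precision larger than $n^{o(1)}\log(1/\e)\,\Psi$. For $m\gtrsim\e^{-2}\log n$, the Bregman penalty of \cite{D} allows $\Psi$ up to logarithms (Theorem~\ref{th:main}). Hence this penalty is nearly optimal among all convex penalties, including the quadratic and entropy penalties of \cite{BCP,BBB}. For large $m\le(n\e^2)^{1-\eta}$, the cube remains necessary when $C$ is a metric (Theorem~\ref{th:metric}). We know of no earlier bound on the necessary precision for \eqref{eq:wb}.

\textbf{Necessary precision for general problems.}
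The example of \cite{SSSS}, in dimension exponential in $m$, shows that the square root in \eqref{eq:root} cannot be dropped for the quadratic penalty. Feldman \cite{F} constructed bad empirical minimizers in dimension linear in $m$. Amir, Koren and Livni \cite{AKL} proved lower bounds for gradient descent, also with quadratic regularization. Burla and Livni \cite{BL} recently gave a problem on which all $\Theta(m^{-3/2})$-approximate empirical minimizers fail. These results concern either no penalty or a prescribed form of regularization. Theorem~\ref{th:ball} applies to every convex penalty, which may be non-smooth and may contain hard constraints. Its losses are Feldman's. The new step is to find, for an arbitrary penalty, a point at which to place them.

\textbf{Sufficient precision.}
Carmon, Livni and Yehudayoff \cite{CLY} showed that $\e'\asymp\e$ suffices once $m$ exceeds $n/\e+1/\e^2$, up to logarithms. We localize their argument around the penalized empirical minimizer. This gives the part of $\Psi$ that joins their regime to \eqref{eq:root} (Theorem~\ref{th:upper}). Inexact SAA with a stopping rule based on subgradients, rather than on objective values, is studied in \cite{LT}.

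\textbf{Codes and optimal transport.}
Feldman's losses are maxima of exponentially many freely chosen linear functions. In \eqref{eq:wb} all losses must come from one cost matrix, so they cannot be used directly. We replace them by transport problems that carry out the local decoding of a Reed--Muller code along lines \cite{BF}. The connection between locally decodable codes and the failure of uniform convergence is due to Bri\"et, Dvir and Gopi \cite{BDG}. Encoding a sum of symbols by paths or by the size of a matching is a device from streaming lower bounds \cite{VY,BS}.

\subsection{Preliminaries}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. For $p\in\R^n$ and $B\subseteq[n]$, we put $p(B)=\sum_{i\in B}p_i$, and $\one_B$ is the indicator vector of $B$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The letters $c,c_0,c_1$ denote positive absolute constants. The set $X\subset\R^n$ is compact and convex, $x^*$ solves \eqref{eq:pop}, and $F^*=F(x^*)$. We always assume that $0<\e\le1/8$.

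\begin{definition}
A \emph{penalty} is a proper, lower semicontinuous, convex function $r:X\to\R\cup\{+\infty\}$. An \emph{$\e'$-solution} is a point $x\in X$ with $\hat F(x)+r(x)\le\min_X(\hat F+r)+\e'$.
\end{definition}

\begin{definition}\label{def:adm}
Fix $m$, $\e$ and a class of problems on $X$. A pair $(r,\e')$ with $\e'\ge0$ is \emph{admissible} if, for every problem in the class, with probability at least $3/4$ all $\e'$-solutions $x$ satisfy $F(x)-F^*\le\e$.
\end{definition}

The penalty includes its weight. It may depend on $n$, $m$, $\e$ and $\e'$ in any way.

\begin{definition}
The class $\mathcal L_n$ consists of the problems \eqref{eq:pop} on the Euclidean unit ball of $\R^n$ whose losses are convex and $1$-Lipschitz in the $\ell_2$-norm. The class $\mathcal W_n$ consists of the problems \eqref{eq:wb} with symmetric $C\in[0,1]^{n\times n}$. On $\Delta_n$ we use the $\ell_1$-norm.
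\end{definition}

\subsection{Paper organization}
Section~\ref{sec:general} gives sufficient and necessary precisions for general convex problems. Section~\ref{sec:wb} applies them to the WB problem and ends with a comparison of complexity bounds.

\section{General Convex Optimization Problem}\label{sec:general}

\subsection{The SAA Approach: Sufficient Precision}

The next theorem shows that the last term of \eqref{eq:root} shrinks once $m$ exceeds the dimension.

\begin{theorem}\label{th:upper}
Let $f(\cdot,\xi)$ be convex and $M$-Lipschitz in a norm $\|\cdot\|$. Let $d:X\to[0,R^2]$ be continuous and $1$-strongly convex in the same norm. Put $r=\lm d$ and $\kappa=\min\{1,12n\log(3m)/m\}$. Then, with the supremum taken over all $\e'$-solutions,
\begin{equation}\label{eq:upper}
\E\sup_x\big(F(x)-F^*\big)\le5\lm R^2+\frac{18M^2}{\lm m}+\frac{40MR}{m}+2\e'+\kappa M\sqrt{\frac{2\e'}{\lm}}.
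\end{equation}
In particular, $(r,\e')$ is admissible for the class of such problems if
\[
\lm=\frac{\e}{100R^2},\qquad m\ge\frac{c_0M^2R^2}{\e^2},\qquad \e'\le c_1\min\Big\{\e,\frac{\e^3}{\kappa^2M^2R^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\hat x$ be the exact solution of \eqref{eq:saa}. We first recall the stability argument of \cite{BE,SSSS}. Let $\hat x'$ be the solution after one sample has been replaced. Adding the two strong convexity inequalities gives $\lm\|\hat x-\hat x'\|^2\le\frac{2M}m\|\hat x-\hat x'\|$. By exchangeability,
\begin{equation}\label{eq:stab}
\E\big[F(\hat x)-\hat F(\hat x)\big]\le\frac{2M^2}{\lm m},\qquad\text{and hence}\qquad \E F(\hat x)-F^*\le\lm R^2+\frac{2M^2}{\lm m}.
\end{equation}
Every $\e'$-solution lies within $\delta=\sqrt{2\e'/\lm}$ of $\hat x$. This proves \eqref{eq:upper} for $\kappa=1$, so assume that $\kappa<1$.

Extend the losses to convex $M$-Lipschitz functions on $\R^n$. The subdifferential of an expectation is the expectation of the subdifferentials \cite{B}. Hence there are $g_\xi\in\partial f(x^*,\xi)$ such that $\la\E g_\xi,x-x^*\ra\ge0$ on $X$. As in \cite{CLY}, we subtract a linear part from the loss:
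\[
\ell(x,\xi)=\la g_\xi-\E g_\xi,x-x^*\ra,\qquad G(x,\xi)=f(x,\xi)-f(x^*,\xi)-\ell(x,\xi).
\]
On $X$ the function $G(\cdot,\xi)$ is non-negative and $3M$-Lipschitz, and $\E G(x,\xi)=F(x)-F^*$. Below, hats denote sample averages.

The losses $\ell$ are $2M$-Lipschitz and have zero mean. If $\tilde x$ minimizes $\hat\ell+\lm d$, then $\max_X(-\hat\ell)\le-\hat\ell(\tilde x)+\lm R^2$. So the first inequality of \eqref{eq:stab}, applied to $\ell$, gives
\begin{equation}\label{eq:lin}
\E\max_X(-\hat\ell)\le\lm R^2+\frac{8M^2}{\lm m}.
\end{equation}
Comparing an $\e'$-solution $x$ with $x^*$, we also get
\begin{equation}\label{eq:Ghat}
\hat G(x)\le\e'+\lm R^2+\max_X(-\hat\ell).
\end{equation}

Strong convexity of $d$ implies that $\operatorname{diam}X\le\sqrt8R$. Let $\zeta=\operatorname{diam}X/m$, and take a $\zeta$-net in $X$ with at most $(3m)^n$ points. For net points $u,w$ with $\|u-w\|\le\delta+2\zeta$, define
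\[
V_{u,w}(\xi)=\big(G(u,\xi)-G(w,\xi)\big)_+\in[0,b],\qquad b=3M(\delta+2\zeta).
\]
Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E\exp\big(\frac m{2b}(\E V_{u,w}-2\hat V_{u,w})\big)\le1$. By Jensen's inequality, $Z=\max_{u,w}(\E V_{u,w}-2\hat V_{u,w})$ satisfies
\begin{equation}\label{eq:Z}
\E Z\le\frac{2b}m\cdot2n\log(3m)\le\kappa M\delta+2M\zeta.
\end{equation}
Non-negativity of $G$ gives $G(u,\xi)-G(w,\xi)\le V_{u,w}(\xi)\le G(u,\xi)$. Therefore $F(u)-F(w)\le2\hat G(u)+Z$. Take for $u$ and $w$ the net points nearest to $x$ and $\hat x$. Then
\[
F(x)-F^*\le F(\hat x)-F^*+2\hat G(x)+Z+12M\zeta.
\]
Substituting \eqref{eq:stab}--\eqref{eq:Z} proves \eqref{eq:upper}. Under the stated choice of parameters, each of its five terms is at most $\e/20$. Markov's inequality then gives admissibility.
\end{proof}

\subsection{Properties of Admissible Penalties}

For the necessary conditions we use the following assumption:
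\begin{equation}\label{eq:ass}
\begin{gathered}
\operatorname{diam}X\le2,\text{ and the class contains the deterministic losses}\\
x\mapsto s\|x-y\|\quad\text{for all }y\in X\text{ and }0<s\le1/2.
\end{gathered}
\end{equation}
It clearly holds for $\mathcal L_n$. It holds for $\mathcal W_n$ because the metric cost $C=2s(\one\one^\top-I_n)$ gives $W(p,y)=s\|p-y\|_1$.

A penalty may be infinite at most points, so we work with its Lipschitz envelope
\[
r_s(y)=\min_{x\in X}\{r(x)+s\|x-y\|\},\qquad y\in\R^n.
\]
This function is convex and $s$-Lipschitz. It satisfies $r_s\ge\min r$ everywhere and $r_s\le r$ on $X$. We fix a minimizer $x_s(y)$ for each $y$.

\begin{lemma}\label{lm:env}
Assume \eqref{eq:ass}. Let $(r,\e')$ be admissible, $0<s\le1/2$, and $y,y'\in X$. Then the following holds.
\begin{enumerate}
\item[(a)] $\|x_s(y)-y\|\le\e/s$.
\item[(b)] $r_s(y)-\min r\le\e\log(e/\e)$.
\item[(c)] If $g\in\partial r_s(y)$ and $x=x_s(y')$, then
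\[
r(x)-\la g,x\ra-\min_X\big(r-\la g,\cdot\ra\big)\le r_s(y')-r_s(y)-\la g,y'-y\ra.
\]
\item[(d)] If $\|y-y'\|\ge1$, then $\e'\le r_{1/2}(y)-\min r+4\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The point $x_s(y)$ solves \eqref{eq:saa} exactly for the loss $s\|\cdot-y\|$. Its excess risk $s\|x_s(y)-y\|$ is therefore at most $\e$.

(b) The function $t\mapsto r_t(y)$ is concave and Lipschitz, and it equals $\min r$ at $t=0$. Wherever it is differentiable, its derivative is $\|x_t(y)-y\|\le\min\{2,\e/t\}$. The integral of this bound over $[0,1/2]$ is $\e\log(e/\e)$.

(c) For all $u\in X$ we have $r(u)-\la g,u\ra\ge r_s(u)-\la g,u\ra\ge r_s(y)-\la g,y\ra$. Since $\|g\|_*\le s$, we also have
\[
r(x)-\la g,x\ra=r_s(y')-s\|x-y'\|-\la g,x\ra\le r_s(y')-\la g,y'\ra.
\]
Subtracting the first inequality from the second proves the claim.

(d) Consider the loss $2\e\|\cdot-y'\|$ and the point $x=x_{1/2}(y)$. By (a), $\|x-y'\|\ge3/4$, so the excess risk of $x$ exceeds $\e$. Hence $x$ is not an $\e'$-solution. Its objective value in \eqref{eq:saa} is at most $r_{1/2}(y)+4\e$, while the optimal value is at least $\min r$.
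\end{proof}

\subsection{The SAA Approach: Necessary Precision}

The idea is the following. By Lemma~\ref{lm:env}(b), the envelope varies by only about $\e$. A centered random walk with steps of length $\e$ stays in $X$ for about $\e^{-2}$ steps. So at some point of the walk, one step raises the envelope by only about $\e^3$ on average. We place at this point losses for which such a step is free on the sample and costly on the population.

Fix an integer $k\in[m]$ and a number $A\ge1$, and put
\begin{equation}\label{eq:par}
\rho=\frac km,\qquad s=\frac{\rho}{100A},\qquad \tau=\frac\e s=\frac{100A\e}{\rho}.
\end{equation}
Let $\xi$ take each value in $[k]$ with probability $1/(16m)$, and the value $0$ otherwise. Let $\hat S=[k]\setminus\{\xi_1,\dots,\xi_m\}$ be the set of unseen values.

\begin{definition}\label{def:trap}
A \emph{trap of length $T$} consists of a set $Y\subseteq X$ and of random vectors $z_S$, $S\subseteq[k]$, independent of the sample, with the following properties.
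\begin{enumerate}
\item[(T1)] Each $z_S$ has zero mean and finitely many values. All these values satisfy $\|z_S\|\le A\tau$ and $Y+z_S\subseteq X$.
\item[(T2)] For every $y\in Y$ there are non-negative convex functions $h_0\equiv0,h_1,\dots,h_k$ such that, for all $S$, all values of $z_S$ and all $x\in X$ with $\|x-y-z_S\|\le\tau$,
\[
h_j(x)=0\quad(j\notin S),\qquad h_j(x)\ge\tau\quad(j\in S).
\]
Moreover, for $\|g\|_*\le1/100$ the class contains the loss $h_\xi(x)-\la g,x\ra$, up to a term that does not depend on $x$.
\item[(T3)] There is a starting point $y^1\in Y$ such that the random walk with i.i.d.\ increments distributed as $z\triangleq z_{\hat S}$ satisfies $y^1,\dots,y^T\in Y$ with probability at least $1/2$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:trap}
Assume \eqref{eq:ass} and suppose that a trap of length $T$ exists. Let $(r,\e')$ be admissible, and let $r_s-\min r\le\omega$ on all the sets $Y+z_S$. Then $\e'\le4\omega/T$.
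\end{theorem}

\begin{proof}
Let $I_t$ be the indicator of the event $y^1,\dots,y^t\in Y$. The sum $\sum_{t=1}^TI_t\big(r_s(y^{t+1})-r_s(y^t)\big)$ telescopes and is at most $\omega$. By (T3), $\sum_{t=1}^T\E I_t\ge T/2$. The walk can visit only finitely many points. Taking expectations, we find among them a point $y\in Y$ with
\[
\E r_s(y+z)-r_s(y)\le2\omega/T.
\]
Fix $g\in\partial r_s(y)$ and consider the loss $h_\xi(x)-\la g,x\ra$ given by (T2) for this $y$. Define
\[
x=x_s(y+z),\qquad \Theta=r_s(y+z)-r_s(y)-\la g,z\ra.
\]
Then $\Theta\ge0$, and $\E\Theta\le2\omega/T$ because $\E z=0$.

By Lemma~\ref{lm:env}(a), $\|x-y-z\|\le\tau$. Hence all sampled functions $h_{\xi_i}$ vanish at $x$. They are non-negative everywhere, so Lemma~\ref{lm:env}(c) shows that $x$ is a $\Theta$-solution. By Markov's inequality, $\Theta\le4\omega/T$ with probability at least $1/2$.

We now bound the risk of $x$. Since $y=\E(y+z_\emptyset)$, convexity and (T2) give $h_j(y)=0$ for all $j$. Since $\E(k-|\hat S|)\le k/16$, we have $|\hat S|\ge k/2$ with probability at least $7/8$. On this event,
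\begin{equation}\label{eq:risk}
F(x)-F(y)\ge\frac{k}{2}\cdot\frac{\tau}{16m}-s(A+1)\tau=\Big(\frac{100A}{32}-A-1\Big)\e>\e.
\end{equation}
If $\e'>4\omega/T$, then with probability at least $3/8$ some $\e'$-solution has excess risk above $\e$. This contradicts admissibility.
\end{proof}

As a first application, we show that the precision in \cite[Theorem 3.3]{D} is optimal for $m\le n$.

\begin{theorem}\label{th:ball}
Let $n\ge12$. Every admissible pair for $\mathcal L_n$ satisfies $\e'\le c\Psi$. If $m\ge c_0/\e^2$, then a quadratic penalty is admissible with
\[
\e'=c_1\min\Big\{\e,\ \e^3\max\Big\{1,\frac{m}{n\log(3m)}\Big\}^2\Big\}.
\]
\end{theorem}

\begin{proof}
The second statement is Theorem~\ref{th:upper} with $d(x)=\frac12\|x\|_2^2$.

For the first statement, we begin by removing the logarithm from Lemma~\ref{lm:env}(b). Let $\|y\|_2\le1/2$, $4\e\le s\le1/2$ and $g\in\partial r_s(y)$. By Lemma~\ref{lm:env}(c) with $y'=y$, the point $x_s(y)$ solves \eqref{eq:saa} for the linear loss $-\la g,\cdot\ra$. Admissibility gives $\|g\|_2-\la g,x_s(y)\ra\le\e$. Since $\|x_s(y)\|_2\le3/4$, we get $\|g\|_2\le4\e$. By convexity of $r_s$,
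\begin{equation}\label{eq:six}
r_s(y)-\min r\le\tfrac32\|g\|_2\le6\e.
\end{equation}
Lemma~\ref{lm:env}(d) with $y=0$ now gives $\e'\le10\e$.

In \eqref{eq:par} take $k=\min\{m,\lfloor n/12\rfloor\}$ and $A=8$. Put $\theta=8\tau=6400\e/\rho$. It remains to prove that $\e'=O(\e\theta^2)$. For $\theta>1/4$ this follows from $\e'\le10\e$, so let $\theta\le1/4$.

There are unit vectors $u_S$, $S\subseteq[k]$, with $|\la u_S,u_{S'}\ra|\le1/2$ for $S\ne S'$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability less than $4^ke^{-n/8}\le1$. Let $Y$ be the ball of radius $1/4$, and let $z_S=\pm\theta u_S$ with a uniform sign. Following \cite{F}, put
\[
h_j(x)=\frac12\Big(\max_{S\ni j}|\la u_S,x-y\ra|-5\tau\Big)_+.
\]
If $\|x-y-z_S\|_2\le\tau$, then the maximum is at most $5\tau$ for $j\notin S$ and at least $7\tau$ for $j\in S$. So (T1) and (T2) hold. By Doob's inequality, the walk from the origin leaves $Y$ within $T-1$ steps with probability at most $16(T-1)\theta^2$. Hence (T3) holds with $T=\lceil1/(32\theta^2)\rceil$. Theorem~\ref{th:trap} and \eqref{eq:six} give $\e'\le768\,\e\theta^2$.
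\end{proof}

\section{Fr\'echet Mean with respect to Optimal Transport}\label{sec:wb}

We now build a trap from OT losses with a common cost matrix.

\subsection{Optimal Transport and Matchings}

Consider a graph on $[n]$, with loops allowed, and let $\N(B)$ be the set of neighbors of $B\subseteq[n]$. Put $C^0_{uv}=0$ if $u$ and $v$ are adjacent, and $C^0_{uv}=1$ otherwise. Denote the OT cost for $C^0$ by $H$. The max-flow min-cut theorem gives
\begin{equation}\label{eq:hall}
H(p,q)=\max_{B\subseteq\operatorname{supp}q}\{q(B)-p(\N(B))\}.
\end{equation}

Let $Q$ be a prime, let $D\ge1$ be an integer, and put
\[
\FF=\FF_Q,\qquad N=DQ^{D+3},\qquad K=\binom{Q-1+D}{D}\ge(Q/D)^D.
\]
The next lemma gives one graph in which $K$ matching problems can be made feasible or infeasible in any prescribed pattern.

\begin{lemma}\label{lm:graph}
There is a bipartite graph with a set $E$ of $N$ sources and with at most $N$ sinks that has the following structure. There are sets of sinks $\Gamma_1,\dots,\Gamma_K$, each of size $N/Q$. For each $S\subseteq[K]$ there is a partition of $E$ into sets $E_{S,b}$, $b\in\FF$, each of size $N/Q$. For all $S$ and $b$:
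\begin{enumerate}
\item[(a)] if $j\notin S$, there is a perfect matching between $\Gamma_j$ and $E_{S,b}$;
\item[(b)] if $j\in S$, there is $B\subseteq\Gamma_j$ with $|B|-|\N(B)\cap E_{S,b}|=Q^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The code.} The polynomials over $\FF$ in $D$ variables of total degree at most $Q-1$ form a space of dimension $K$. Evaluation on $\FF^D$ is injective on this space. So there are points $v_1,\dots,v_K\in\FF^D$ at which the values can be prescribed arbitrarily. Let $P_S$ satisfy $P_S(v_j)=1$ for $j\in S$ and $P_S(v_j)=0$ otherwise. Let $\tilde P_S(t,a)$ be the homogeneous polynomial of degree $Q-1$ with $\tilde P_S(1,a)=P_S(a)$.

The polynomial $t\mapsto\tilde P_S(t,a+tv)$ has degree at most $Q-1$, and its coefficient of $t^{Q-1}$ is $P_S(v)$. The sum of $t^i$ over $\FF$ is $0$ for $0\le i<Q-1$ and is $-1$ for $i=Q-1$. Hence
\begin{equation}\label{eq:line}
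\sum_{t\in\FF}\tilde P_S(t,a+tv)=-P_S(v)\qquad\text{for all }a,v\in\FF^D.
\end{equation}

\emph{The graph.} Let $L=QD$. A source is a tuple $(l,a,\sigma,\sigma')$ consisting of a layer $l\in\{0,\dots,L-1\}$, a position $a\in\FF^D$, an input $\sigma\in\FF$ and an output $\sigma'\in\FF$. There are $LQ^{D+2}=N$ sources. Let $i(l)=1+(l\bmod D)$, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\FF^D$. There are three kinds of sinks.
\begin{itemize}
\item A junction $(l,a,\sigma,u)$, where $l\le L-2$ and $u\in\FF$, is adjacent to the sources at $(l,a)$ with output $\sigma$ and to the sources at $(l+1,a+u\mathbf e_{i(l)})$ with input $\sigma$.
\item An entry $(a,\sigma)$ is adjacent to the sources at $(0,a)$ with input $\sigma$.
\item An exit $(a,\sigma)$ is adjacent to the sources at $(L-1,a)$ with output $\sigma$.
\end{itemize}
The number of sinks is $(L-1)Q^{D+2}+2Q^{D+1}\le N$.

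The set $\Gamma_j$ consists of the junctions with $u=[v_j]_{i(l)}$, the entries with $\sigma=0$, and the exits with $\sigma\ne0$. Here $[v_j]_i$ is the $i$-th coordinate of $v_j$. Thus $|\Gamma_j|=LQ^{D+1}=N/Q$. The set $E_{S,b}$ consists of the sources with
\[
\sigma'-\sigma=
\begin{cases}
b+\tilde P_S(t,a)&\text{if }l=tD,\\
b&\text{if $D$ does not divide $l$}.
\end{cases}
\]
As $b$ varies, these sets partition $E$ into equal parts.

\emph{The paths.} At each $(l,a)$, the set $E_{S,b}$ contains exactly one source with a given input and exactly one with a given output. So the sources in $E_{S,b}$ and the junctions in $\Gamma_j$ induce $Q^{D+1}$ disjoint paths. Each path has $L$ sources and $L-1$ junctions, and it is attached to its own entry and its own exit.

The path with entry $(a,\sigma)$ is at position $a+tv_j$ in layer $tD$. By \eqref{eq:line} and $Lb=0$, its last output is $\sigma-P_S(v_j)$.

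If $j\notin S$, the last output equals $\sigma$. Then exactly one of the two sinks attached to the ends of each path lies in $\Gamma_j$. Each path, together with that sink, has a perfect matching. This proves (a).

If $j\in S$, the $Q^D$ paths with $\sigma=0$ have last output $-1\ne0$, so both attached sinks lie in $\Gamma_j$. Let $B$ consist of the junctions, entries and exits of these paths. Then $|B|=(L+1)Q^D$ and $|\N(B)\cap E_{S,b}|=LQ^D$. This proves (b).
\end{proof}

\subsection{Penalization of the WB Problem}

The penalty of \cite{D} is a multiple of the Bregman divergence $B_d(p,p^1)$ of $d(p)=\frac1{2(a-1)}\|p\|_a^2$, where $a=1+\frac1{2\log n}$. We take $p^1$ to be uniform. The next theorem is our main result.

\begin{theorem}\label{th:main}
The following holds for the class $\mathcal W_n$.
\begin{enumerate}
\item[(i)] If $n\ge2$ and $m\ge c_0\e^{-2}\log n$, then a multiple of $B_d(\cdot,p^1)$ is admissible with
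\[
\e'=\frac{c_1\Psi}{\log n\,\log^2(3m)}.
\]
\item[(ii)] If $n$ exceeds an absolute constant, then for every $m$ every admissible pair satisfies
\[
\e'\le\exp\big(c\sqrt{\log n\log\log n}\big)\,\log(1/\e)\,\Psi.
\]
\item[(iii)] If $\eta\in(0,1)$, $n\ge n_0(\eta)$ and $m\le n^{1-\eta}$, then every admissible pair satisfies
\[
\e'\le(\log n)^{c/\eta}\log(1/\e)\,\e^3.
\]
\end{enumerate}
\end{theorem}

We derive parts (ii) and (iii) from the following bound.

\begin{theorem}\label{th:QD}
Let $Q,D,N,K$ be as above, and let $n\ge4N$. Every admissible pair for $\mathcal W_n$ satisfies $\e'\le5\e\log(e/\e)$ and
\[
\e'\le cD^4Q^{10}\log n\,\log(1/\e)\,\e^3\max\{1,m/K\}^2.
\]
\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{lm:env}(b) and (d). In \eqref{eq:par} take $k=\min\{m,K\}$ and $A=12DQ^2$, and put
\[
\beta=\frac{6\tau}{Q^D},\qquad \theta=N\beta=6DQ^3\tau=\frac{7200D^2Q^5\e}{\rho}.
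\]
It suffices to prove that $\e'=O\big(\theta^2\e\log n\log(1/\e)\big)$. For $\theta>1/4$ this follows from the first bound. So assume that $\theta\le1/4$, which implies $\beta\le1/(4N)$ and $\tau\le1/2$.

Place the graph of Lemma~\ref{lm:graph} in $[n]$. For each source $e\in E$ add a private sink $e'$ adjacent to $e$. Add two more points, the \emph{hub} and the \emph{dump}, and make each of them adjacent to all points of $[n]$. This uses at most $3N+2\le n$ points. The private sinks will absorb the mass of the base point. The mass at the hub will compensate for any perturbation of $\ell_1$-norm at most $\tau$.

\emph{Property (T1).} Define
\[
Y=\Big\{y\in\Delta_n:\ y_{\rm hub}=\tau,\ \ y(E)=1-\tau,\ \ y_e\ge\frac1{4N}\text{ for all }e\in E\Big\},
\]
\[
z_S=\beta\Big(\one_{E_{S,b}}-\frac1Q\one_E\Big),\qquad b\text{ uniform in }\FF.
\]
The vector $z_S$ has zero mean, because the sets $E_{S,b}$ partition $E$. Its coordinates sum to zero and are at least $-\beta/Q$, so $Y+z_S\subseteq\Delta_n$. Finally, $\|z_S\|_1\le2\beta N/Q=A\tau$.

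\emph{Property (T2).} Fix $y\in Y$. Let $q_0$ be the unit mass at the dump. For $j\in[k]$, let $q_j$ have mass $\beta$ at each sink of $\Gamma_j$, mass $y_e-\beta/Q>0$ at each private sink $e'$, and mass $\tau$ at the dump. Since $|\Gamma_j|=N/Q$, the total mass is one. Put $h_j(p)=\frac14H(p,q_j)$. Then $h_0\equiv0$.

Let $w=y+z_S$, and let $p\in\Delta_n$ satisfy $\|p-w\|_1\le\tau$. The measure $w$ is supported on $E$ and the hub. For $j\in[k]$,
\begin{equation}\label{eq:res}
w_e=[q_j]_{e'}+\beta\,[\one_{E_{S,b}}]_e,\qquad e\in E.
\end{equation}

Suppose that $j\in[k]\setminus S$. By \eqref{eq:res} and Lemma~\ref{lm:graph}(a), the mass of $w$ on $E$ can fill all the sinks of $\Gamma_j$ and all the private sinks along edges. Let $B\subseteq\operatorname{supp}q_j$ be non-empty. If $B$ does not contain the dump, then
\[
q_j(B)\le w(\N(B)\cap E)=w(\N(B))-\tau\le p(\N(B)).
\]
If $B$ contains the dump, then $p(\N(B))=1$. Hence \eqref{eq:hall} gives $h_j(p)=0$.

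Suppose that $j\in S$. Take $B$ from Lemma~\ref{lm:graph}(b), and let $B'=B\cup\{e':e\in\N(B)\cap E\}$. By \eqref{eq:res},
\[
q_j(B')-w(\N(B'))=\beta|B|-\beta|\N(B)\cap E_{S,b}|-\tau=\beta Q^D-\tau=5\tau.
\]
So $H(p,q_j)\ge4\tau$, that is, $h_j(p)\ge\tau$.

For $\|g\|_\infty\le1/100$, consider the cost
\begin{equation}\label{eq:cost}
C_{uv}=\frac9{16}+\frac14C^0_{uv}-g_u-g_v.
\end{equation}
It is symmetric and has entries in $[0,1]$. It gives $W(p,q_j)=h_j(p)-\la g,p\ra+\frac9{16}-\la g,q_j\ra$, as required.

\emph{Property (T3).} Start from $y^1_e=(1-\tau)/N\ge1/(2N)$. The walk leaves $Y$ only if some source coordinate drops by more than $1/(4N)$. The increments of each coordinate are independent and centered, and they lie in an interval of length $\beta$. By Hoeffding's maximal inequality, the probability of leaving within $t\ge1$ steps is at most $N\exp\big(-1/(8t\theta^2)\big)$. Hence (T3) holds with $T=\lceil1/(8\theta^2\log(2N))\rceil$.

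By Lemma~\ref{lm:env}(b), Theorem~\ref{th:trap} applies with $\omega=\e\log(e/\e)$. It gives
\[
\e'\le32\,\theta^2\log(2N)\,\e\log(e/\e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) For costs in $[0,1]$, the function $W(\cdot,q)$ is convex and $\frac12$-Lipschitz in the $\ell_1$-norm. The function $d$ is $1$-strongly convex in the $\ell_a$-norm, and $\|\cdot\|_a^2\ge e^{-1}\|\cdot\|_1^2$. So $eB_d(\cdot,p^1)$ is $1$-strongly convex in the $\ell_1$-norm. On $\Delta_n$ it equals $e(d-d(p^1))$ and takes values in $[0,e\log n]$. Now apply Theorem~\ref{th:upper}.

For the other two parts we choose a prime $Q$ by Bertrand's postulate and put $D=\lfloor\log n/\log Q\rfloor-4$. For both choices below and for large $n$, we have $1\le D\le\log n\le Q/4$. Therefore
\[
4N\le Q^{D+4}\le n<Q^{D+5},
\]
and Theorem~\ref{th:QD} applies.

(ii) Let $\ell=\sqrt{\log n\log\log n}$ and $Q\in[e^\ell,2e^\ell]$. Then $D\log D\le\ell$, so $K\ge n/(Q^5D^D)=ne^{-O(\ell)}$. Also $D^4Q^{10}\log n=e^{O(\ell)}$. The two bounds of Theorem~\ref{th:QD} give the claim.

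(iii) Let $Q\in[(\log n)^{2/\eta},2(\log n)^{2/\eta}]$. Then $D\le Q^{\eta/2}$, so for large $n$
\[
K\ge Q^{D(1-\eta/2)}\ge(n/Q^5)^{1-\eta/2}\ge n^{1-\eta}\ge m.
\]
Finally, $D^4Q^{10}\log n\le2^{10}(\log n)^{20/\eta+5}$.
\end{proof}

\subsection{Penalization for Metric Costs}

The cost \eqref{eq:cost} satisfies the assumptions of \cite{D}, but its diagonal is not zero. With more support points we can make it a metric. Since roots of a metric are metrics, the next theorem covers Wasserstein distances of every order.

\begin{theorem}\label{th:metric}
Let $\eta\in(0,1)$ and $m_0(\eta)\le m\le(n\e^2)^{1-\eta}$. Let $(r,\e')$ be admissible for the subclass of $\mathcal W_n$ in which $C$ is a metric. Then
\[
\e'\le(\log n)^{c/\eta}\log(1/\e)\,\e^3.
\]
\end{theorem}

\begin{proof}
The subclass satisfies \eqref{eq:ass}, so Lemma~\ref{lm:env} applies. Put $J=\lceil\e^{-2}\rceil$ and $n'=\lfloor n/(25J)\rfloor$. Choose $Q$ and $D$ as in the proof of Theorem~\ref{th:main}(iii), with $n'$ and $\eta/2$ in place of $n$ and $\eta$. If $m_0(\eta)$ is large, then $n'\ge n\e^2/100$, $K\ge m$ and $n\ge100JN$. We use the notation of the proof of Theorem~\ref{th:QD}, with $\rho=1$. As there, we may assume that $\theta\le1/4$.

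Call the sinks, the private sinks and the dump \emph{targets}. In $[n]$ reserve the sources, the hub, and $J$ disjoint groups of points, each large enough for $32$ copies of the targets. This takes at most $N+1+32J(2N+1)\le n$ points.

The set $Y$ and the vectors $z_S$ involve only the sources and the hub. So we can define $y$, $g$, $x=x_s(y+z)$ and $\Theta$ as in the proof of Theorem~\ref{th:trap} before placing the targets. Since $\|x-y-z\|_1\le\tau$, the total mass of $x$ on the groups is at most $\tau$. Choose a group $\mathcal G$ with $\E x(\mathcal G)\le\tau/J$.

Place $32$ copies of the targets in $\mathcal G$, and attach each copy as before. To draw a random measure $q$, draw $\xi$ and put $q_\xi$ on an independent uniformly chosen copy. The bounds on $H$ proved for (T2) hold for every copy.

Let $\bar C$ be the cost \eqref{eq:cost} with $g$ replaced by $g-\frac1{16}\one_{\mathcal G}$. Its entries lie in $[1/2,1]$. So the matrix $C$ obtained by setting the diagonal of $\bar C$ to zero is a metric. A transport plan puts mass at most $p(\operatorname{supp}q)$ on the diagonal. Hence, after subtracting a term that depends only on $q$, the OT cost for $C$ is
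\[
\tfrac14H(p,q)-\la g,p\ra+\chi(p,q),\qquad\text{where}\quad
\tfrac1{16}p(\mathcal G)-p(\operatorname{supp}q)\le\chi(p,q)\le\tfrac1{16}p(\mathcal G).
\]
Each copy is used with probability $1/32$, so $\E_q\chi(p,q)\ge0$ for all $p$. Also $\chi(y,q)=0$. Therefore \eqref{eq:risk} still holds with probability at least $7/8$.

By the Chernoff bound, with probability at least $1-32e^{-m/96}$ no copy is used more than $m/16$ times. For $m\ge600$ this probability exceeds $15/16$. On this event the sample average of $\chi(p,\cdot)$ is non-negative for all $p$. Hence $x$ is a $\big(\Theta+x(\mathcal G)\big)$-solution. By Markov's inequality, $\Theta+x(\mathcal G)\le4\omega/T+2\tau/J$ with probability at least $1/2$.

The three events hold together with probability at least $5/16>1/4$. Admissibility thus forces $\e'\le4\omega/T+2\tau/J$. The first term was bounded in the proof of Theorem~\ref{th:QD}, and the second is at most $2400DQ^2\e^3$.
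\end{proof}

\subsection{Comparison of the SA and the Penalized SAA for the WB Problem}

The Mirror Prox estimate of \cite{D} is $\widetilde O(n^{2.5}m/\e')$. Table~\ref{tab} lists the best ratio $m/\e'$ that Theorem~\ref{th:main} allows.

\begin{table}[ht]
\centering
\caption{Optimal auxiliary precision for $\mathcal W_n$ when $n\gtrsim\e^{-2}\log n$, up to $n^{o(1)}$ and logarithms.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Sample size}&\textbf{Largest admissible $\e'$}&\textbf{Smallest $m/\e'$}\\
\midrule
$\e^{-2}\log n\lesssim m\le n$&$\e^3$&$\e^{-5}$\\
$n\le m\le n/\e$&$\e^3m^2/n^2$&$n\e^{-2}$\\
$m\ge n/\e$&$\e$&$n\e^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

With this solver estimate, the best total over all penalties and all sample sizes in the table is $n^{2.5+o(1)}\min\{\e^{-5},n\e^{-2}\}$. So a larger sample improves the bound of \cite[Theorem 5.4]{D} when $n$ is polynomially smaller than $\e^{-3}$. When $n\ge\e^{-3}$, no choice of the penalty, its weight, the sample size or the precision gains more than a factor $n^{o(1)}$. The SA estimate of \cite{D} is $\widetilde O(n^3/\e^2)$. The range in which the penalized SAA estimate is smaller, roughly $n\ge\e^{-6}$, therefore cannot be enlarged polynomially by such choices.

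These conclusions concern guarantees that hold for every $\e'$-solution. They are not lower bounds on running time, since a particular solver may avoid the bad solutions. Definition~\ref{def:adm} also excludes penalties that are random or that depend on the sample or on $C$. In particular, it excludes entropic regularization of the transport plans. Whether the precision in \cite[Theorems 4.3 and 5.3]{D} has the optimal dependence on $\e$ remains open.

\end{document}
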